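# Empirical Gittins Beats the Square-Root Rate in M/G/1 Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Empirical Gittins* schedules an M/G/1 queue by applying the Gittins construction to $n$ job size samples. For distributions with tail exponent above 2, Ramakrishna, Harlev, and Scully bound its relative error in mean response time by roughly $n^{-1/4}$ at best. They obtain roughly $n^{-1/3}$ for a truncated variant, and they conjecture that this cannot be beaten.

We show that the unmodified policy converges much faster. Its error is $o(n^{-1/2})$ for *every* such distribution and $\widetilde O(n^{-2/3})$ for *almost every* one. No rule that turns samples into an age-based priority policy can improve either exponent. For Pareto, log-normal, and heavy-tailed Weibull sizes in this class, the error is of order $n^{-2/3}$ up to logarithms.

The main tool is a two-sided comparison between a policy's suboptimality in the queue and its suboptimality on two jobs with no arrivals.

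## 1 Introduction

When job sizes are unknown, mean response time in the preemptive M/G/1 queue is minimized by the Gittins policy [1, 4, 16]. That policy is computed from the job size distribution, which usually has to be estimated. Ramakrishna, Harlev, and Scully [15] showed that the plain empirical distribution is an adequate estimate. This paper determines how quickly the resulting policy approaches optimality. The introduction covers:

- (Section 1.1) The problem and the known rates.
- (Section 1.2) Why those rates should be pessimistic.
- (Section 1.3) What stands in the way of a sharper analysis.
- (Section 1.4) Our results and the ideas behind them.

### 1.1 The one-shot problem and known rates

We use the formulation of [15]. A *construction* receives $n$ independent samples from the job size distribution $F$ and commits to an age-based priority policy $\pi$. It is judged by
$$\operatorname{err}(\pi)=\frac{\mathbb E_\pi[T]}{\mathbb E_{\gamma(F)}[T]}-1,$$
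where $T$ is response time and $\gamma(F)$ is the Gittins policy built from $F$. Empirical Gittins is $\gamma(G)$, where $G$ is the empirical distribution.

Let $\mathcal F_\alpha$ be the class of distributions with $\bar F(a)\le (A/a)^\alpha$ for some $A$ and all $a>0$. Fix the load and $\alpha>2$. On a subclass of $\mathcal F_\alpha$, Theorems 6.3 and 6.1 of [15] give the high-probability error bounds
$$\widetilde O\big(n^{-\frac{\alpha-1}{4\alpha-3}}\big)\ \text{ without truncation},\qquad \widetilde O\big(n^{-\frac{\alpha-1}{3\alpha-2}}\big)\ \text{ with truncation}.$$
Section 8.1 of [15] asks for lower bounds and conjectures an $n^{-1/3}$ barrier for light tails.

An earlier note [14] treats finitely supported distributions. Gast, Gaujal, and Obrecht [3] prove asymptotic optimality of a discretized and shifted variant, for Lipschitz densities bounded below on a compact support. Moseley et al. [12] study misspecified distributions without arrivals.

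### 1.2 Why expect a faster rate?

The analysis of [15] charges the policy for all of the estimation error in $G$. But estimation error matters only when it changes a decision, and it mostly changes decisions that were nearly ties. If near-ties are rare, the policy makes few mistakes and each one is cheap.

This is the mechanism behind margin conditions in classification [9]. A weaker form of it gives $o(n^{-1/2})$ rates for a fixed distribution in policy learning [8] and agnostic learning [5, 6].

### 1.3 Obstacles to a sharper analysis

There are three obstacles. First, mean response time is not a sample average of a loss, and one wrong priority decision changes the state seen by later arrivals. Without arrivals, cost is a sum over pairs of jobs [11, 12], but [15] notes that no counterpart of that formula was available for the queue.

Second, the empirical rank function does not approximate the true one. It falls to zero just before every sample, and jobs accumulate at its data-dependent peaks.

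Third, we do not want to assume that near-ties are rare. For our general results this has to be proved.

### 1.4 Contributions and key innovation: two jobs suffice

Let $Q(u)=\min\{a\ge0:\bar F(a)\le u\}$ be the tail quantile function of $F$. For $\theta>0$, let $F_\theta$ be the distribution with tail quantile function
$$Q+\theta z,\qquad\text{where } z(u)=u^{-1/\alpha}-1. \tag{1.1}$$
If $F$ is bounded, we also allow $z(u)=1-u$, which moves each job size by at most $\theta$. In both cases $F\in\mathcal F_\alpha$ implies $F_\theta\in\mathcal F_\alpha$.

Say that a distribution is *fast* if there is a constant $C$ such that, for every load $\rho<1$, every $n\ge2$, and every $\delta\in(0,1)$,
$$\operatorname{err}(\gamma(G))\le \frac{C}{(1-\rho)^4}\cdot\frac{\log^3(n/\delta)}{n^{2/3}}\quad\text{with probability at least }1-\delta. \tag{1.2}$$

**Theorem 1.1.** *Let $\alpha>2$ and let $F\in\mathcal F_\alpha$ be arbitrary.*

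*(a) At every load, $\sqrt n\,\operatorname{err}(\gamma(G))\to0$ in probability.*

*(b) $F_\theta$ is fast for Lebesgue-almost every $\theta>0$.*

*(c) If $F$ is hazard-regular (Definition 2.1), then $F$ itself is fast. Moreover, at every load there is $c>0$ such that $\mathbb P[\operatorname{err}(\gamma(G))\ge cn^{-2/3}]\ge c$ for all large $n$.*

Part (b) is what we mean by "almost every distribution": the exceptions form a null set on every ray (1.1). This is in the spirit of prevalence [7] and smoothed analysis [19]. Neither (a) nor (b) assumes any smoothness, and both are essentially best possible.

**Theorem 1.2.** *Fix $\alpha>2$, an arrival rate $\lambda\in(0,1/5]$, any construction, and any positive sequence $\epsilon_n\to0$. Let $\pi_n$ be the policy constructed from $n$ samples.*

*(a) Some $F\in\mathcal F_\alpha$ has $\limsup_n\mathbb P[\operatorname{err}(\pi_n)\ge\epsilon_nn^{-1/2}]>0$.*

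*(b) For some $F\in\mathcal F_\alpha$ and a positive-measure set of $\theta\in(0,1)$, the distribution $F_\theta$ has $\limsup_n\mathbb P[\operatorname{err}(\pi_n)\ge\epsilon_nn^{-2/3}]>0$.*

The improvement over [15] is in the dependence on $n$. We do not improve its dependence on load or its infinite-variance result.

Section 3 reduces the queue to two-job problems, averaged over a measure that does not depend on the data. Section 4 bounds the error in those problems by a *modulus* that measures near-ties. Section 5 bounds the modulus. The idea there is that each pairwise decision flips at most once along a ray (1.1), so it is nearly tied for few values of $\theta$. Section 6 proves the lower bounds.

## 2 Preliminaries

Jobs arrive at rate $\lambda$ and have sizes $S\sim F$, where $F\in\mathcal F_\alpha$ with $\alpha>2$. Write $m=\mathbb E[S]$ and $\rho=\lambda m<1$. The mean stationary work is $\mathbb E[W]=\lambda\mathbb E[S^2]/(2(1-\rho))$. Every work-conserving policy satisfies the busy-period bound
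$$m\le\mathbb E_\pi[T]\le(\mathbb E[W]+m)/(1-\rho). \tag{2.1}$$
It therefore suffices to study $\operatorname{Gap}(\pi)=\mathbb E_\pi[T]-\mathbb E_{\gamma(F)}[T]$.

Constants $c,C>0$ may change from line to line and may depend on $F$. In upper bounds they do not depend on the load.

### 2.1 Job size distributions

All job size distributions live on $(0,\infty)$ and have finite mean. We identify a distribution $H$ with its measure and define $\mu_H(da)=\bar H(a)\,da$. We drop the subscript when $H=F$, and write $\bar\mu(a)=\mu(a,\infty)$.

**Definition 2.1.** A distribution $F\in\mathcal F_\alpha$ with a density and unbounded support is *hazard-regular* if its hazard rate $h$ satisfies the following for some $b\ge0$.

- On $(b,\infty)$, $h$ is continuously differentiable with $h'<0$, and $\liminf_{a\to\infty}(-ah'(a)/h(a))>0$.
- If $b=0$, then $\liminf_{a\downarrow0}(-h'(a)/h(a))>0$.
- If $b>0$, then $h$ is nondecreasing and nonconstant on $(0,b]$, and $h(b)=h(b+)$.

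Examples are Pareto and Lomax distributions with exponent above 2, log-normal distributions, and Weibull distributions with shape below 1.

### 2.2 SOAP policies and the Gittins policy

A *SOAP policy* [17] assigns a rank to each age (attained service) and serves a job of least rank. As in [15], ties favor the earlier arrival, except that ties at rank $\infty$ favor the later one. The Gittins policy $\gamma(H)$ has rank function
$$r_H(a)=\inf_{b>a}\frac{\mu_H(a,b]}{H(a,b]},$$
with $r_H(a)=\infty$ if $\bar H(a)=0$. Define
$$R_H(s,t)=\sup_{s\le a<t}r_H(a),\qquad J_H(s,t)=1/R_H(s,t),$$
with $R_H(s,s)=0$. The function $R_H(s,\cdot)$ is nondecreasing and left-continuous.

**Proposition 2.2 (known facts).**

*(a) [4, 16, 18] $\gamma(F)$ minimizes mean response time among nonclairvoyant policies, both in the M/G/1 queue and for a finite set of jobs with no arrivals.*

*(b) (Single-job WINE [16, Proposition 15.9], after Tonelli's theorem.) For all $H$ and $a$,*
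$$\bar H(a)=\int_a^\infty J_H(a,t)\,\mu_H(dt).$$

*(c) [16, Corollary 8.9] For every $r$, $\gamma(F)$ minimizes mean stationary $r$-work. This is the total service the jobs present need before each completes or reaches an age with $r_F\ge r$.*

An *upper interval* is a possibly empty set of the form $(a,\infty)$ or $[a,\infty)$. For an upper interval $U\subseteq(s,\infty)$, define its *defect*
$$d_s(U)=H(U)-\int_UJ_H(s,t)\,\mu_H(dt),$$
and abbreviate $d_s(a)=d_s((a,\infty))$. The next lemma is a form of the concave-majorant property familiar from isotonic regression [2].

**Lemma 2.3.** *(a) Defects are nonnegative. They vanish on $\{R_H(s,\cdot)>r\}$ and on $\{R_H(s,\cdot)\ge r\}$.*

*(b) If $I$ is the intersection of an upper interval with $\{R_H(s,\cdot)\le r\}$ or $\{R_H(s,\cdot)<r\}$, then $\mu_H(I)\le\int_IR_H(s,t)\,H(dt)$.*

*Proof.* Nonnegativity follows from Proposition 2.2(b) and $J_H(a,t)\ge J_H(s,t)$, with a limit for closed intervals. The set $\{R_H(s,\cdot)>r\}$ has the form $(a,\infty)$, and on it $R_H(a,t)=R_H(s,t)$. So its defect is zero. Limits in $r$, together with $d_s(s)=0$, finish (a).

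By (a), $H(I)\ge\int_IJ_H(s,t)\,\mu_H(dt)$ for every $I$ as in (b). Apply this to $I\cap\{R_H(s,\cdot)>y\}$ and integrate over $y>0$. This gives (b), because $0<R_H(s,\cdot)<\infty$ holds $\mu_H$-almost everywhere. ∎

## 3 Reducing the queue to two jobs

Consider an *old* job of age $s$ and a *new* job of age $0$. A *schedule* is a nondecreasing function $Y:(0,\infty)\to[s,\infty]$. The value $Y(x)$ is the old job's age when the new job reaches age $x$, assuming neither has completed. The schedule's *region* is
$$E=\{(t,x):t>Y(x)\}\subseteq(s,\infty)\times(0,\infty).$$
The schedule is *ordered* if $Y(x)\ge x$ for all $x$.

Suppose sizes have distribution $H$. The expected total time the two jobs spend waiting for each other, multiplied by $\bar H(s)$, is
$$c^H_s(Y)=(H\otimes\mu_H)(E)+(\mu_H\otimes H)(E^c)=\mu_H(s,\infty)+k_H(E), \tag{3.1}$$
where $k_H=H\otimes\mu_H-\mu_H\otimes H$. The *excess* of $Y$ is $\Delta_s(Y)=c_s^F(Y)-\inf_{Y'}c_s^F(Y')$.

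A SOAP policy $\pi$ chooses between two jobs using only their ages and arrival order. It therefore induces a schedule $Y^\pi_s$ that does not depend on the other jobs. This section proves the following.

**Theorem 3.1.** *Every SOAP policy satisfies*
$$\operatorname{Gap}(\pi)\ge\lambda\int_0^\infty\Delta_s(Y^\pi_s)\,ds.$$
*If $\pi=\gamma(G)$ for a finitely supported $G$, then also*
$$\operatorname{Gap}(\pi)\le\frac{4\lambda}{(1-\rho)^3}\Big(\int_0^\infty\Delta_s(Y^\pi_s)\,ds+\mathbb E[W]\,\Delta_0(Y_0^\pi)\Big).$$

### 3.1 The two-job problem

Regions are closed under union and intersection. So if $E^*$ minimizes $k_H$, then every region $E$ satisfies the *exchange inequalities*
$$k_H(E\setminus E^*)\ge0\ge k_H(E^*\setminus E). \tag{3.2}$$

**Lemma 3.2.** *Fix any $H$, omitted from the notation. Let*
$$V_s=\iint\min\{J(s,t),J(0,x)\}\,\mu(dt)\mu(dx),$$
$$g_s(Y)=\iint_E(J(s,t)-J(0,x))^+\,\mu(dt)\mu(dx)+\iint_{E^c}(J(0,x)-J(s,t))^+\,\mu(dt)\mu(dx).$$
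*Then*
$$c_s(Y)-V_s=g_s(Y)+\int d_s(Y(x))\,\mu(dx)+\int_s^\infty d_0(\{x:Y(x)\ge t\})\,\mu(dt). \tag{3.3}$$
*The Gittins region $\{R(s,t)>R(0,x)\}$ is ordered and optimal, with cost $V_s$.*

*Proof.* In (3.1), write the $H$-measure of each slice as its defect plus the corresponding integral of $J$. This gives (3.3). The three terms on the right are nonnegative. They vanish for the Gittins region by Lemma 2.3(a). That region is ordered because $R(s,t)\le R(0,x)$ whenever $t\le x$. ∎

**Lemma 3.3.** *For $a\ge s$, we have $\Delta_a(a\vee Y)\le\Delta_s(Y)+m\,d_s(a)$, with the defect taken under $F$.*

*Proof.* Compare the two instances of (3.3). Since $J(a,t)\ge J(s,t)$, neither defect term increases when the start moves from $s$ to $a$. The first term increases by at most
$$m\int_a^\infty(J(a,t)-J(s,t))\,\mu(dt)=m\,d_s(a).\qquad∎$$

### 3.2 Counting pairs in the queue

Define a measure $\tau_\pi$ by letting $\tau_\pi[0,x)$ be the mean response time of a job of size $x$. By Little's law, the mean number of jobs with age in $da$ is $\lambda\bar F(a)\tau_\pi(da)$. The measure $\tau_\pi$ dominates Lebesgue measure, which accounts for time in service.

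**Lemma 3.4.** *For a SOAP policy $\pi$, let $P_\pi=\lambda\int\Delta_s(Y_s^\pi)\,\tau_\pi(ds)$. Then*
$$P_\pi\le\operatorname{Gap}(\pi)\le P_\pi/(1-\rho).$$

*Proof.* Charge the time that two jobs spend waiting for each other to the later arrival. Poisson arrivals see time averages, so
$$\mathbb E_\pi[T]=m+\lambda\int c_s^F(Y_s^\pi)\,\tau_\pi(ds).$$

Let $L_y(a)=\mu\{t>a:J(a,t)>y\}$ and $W_\pi(y)=\lambda\int L_y\,d\tau_\pi$. For almost every $y$, $W_\pi(y)$ is the mean $(1/y)$-work. We have $V_s=\int_0^\infty L_y(s)L_y(0)\,dy$, and Proposition 2.2(b) gives $\bar F(a)=\int_0^\infty L_y(a)\,dy$. Hence
$$\frac1\lambda\int W_\pi(y)\,dy=\mathbb E_\pi[T]=m+\int L_y(0)W_\pi(y)\,dy+P_\pi.$$

By Proposition 2.2(a), $P_{\gamma(F)}=0$. Subtracting the identity for $\gamma(F)$ gives
$$P_\pi=\frac1\lambda\int(1-\lambda L_y(0))\,\big(W_\pi(y)-W_{\gamma(F)}(y)\big)\,dy.$$
The second factor is nonnegative by Proposition 2.2(c), and its integral is $\lambda\operatorname{Gap}(\pi)$. The first factor lies in $[1-\rho,1]$. ∎

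### 3.3 Removing the dependence on the age distribution

*Proof of Theorem 3.1.* The lower bound follows from Lemma 3.4, since $\tau_\pi$ dominates Lebesgue measure.

Now let $\pi=\gamma(G)$, and write $Y_s=Y_s^\pi$ and $\Delta(s)=\Delta_s(Y_s)$. The rank $r_G$ is right-continuous and decreases between atoms, so the suprema defining $R_G$ are attained. Therefore
$$Y_s(x)=\sup\{t\ge s:R_G(s,t)\le R_G(0,x),\ R_G(s,t)<\infty\}. \tag{3.4}$$
When $R_G(s,t)<\infty$, let $X_s(t)=\min\{a:r_G(a)\ge R_G(s,t)\}$. Then $\{x:Y_s(x)\ge t\}=(X_s(t),\infty)$.

Let $O_s$ be the image of $\mu$ under $Y_s$. Let $N_s$ be the image under $X_s$ of $\mu$ restricted to $\{t>s:R_G(s,t)<\infty\}$. These measures record the ages at which the old and the new job wait. Their masses are $m$ and at most $\bar\mu(s)$, respectively.

In this notation, the SOAP mean response time formula [17, Theorem 5.5] reads
$$\tau_\pi[0,x)=\frac{\lambda\int_0^\infty N_s[0,x)\,ds}{(1-\lambda N_0[0,x))(1-\lambda O_0[0,x))}+\int_0^x\frac{ds}{1-\lambda O_s[0,x)}. \tag{3.5}$$
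The tie rule at rank $\infty$ matters only when $x$ exceeds the largest atom $b$ of $G$. In that case the response time is a busy period started by $x$ plus the stationary work of a queue with sizes $S\wedge b$. Its mean agrees with (3.5).

Every factor in the denominators is at least $1-\rho$. The first numerator is at most $(1-\rho)\mathbb E[W]$. Also, $O_s[0,x)=0$ for $x\le s$. Taking increments in $x$ therefore gives the inequality of measures
$$\tau_\pi\le\mathrm{Leb}+\frac{\lambda}{(1-\rho)^2}\int(O_s+N_s)\,\nu(ds),\qquad \nu=\mathrm{Leb}+\mathbb E[W]\,\delta_0. \tag{3.6}$$

If $a=Y_s(x)$, then $R_G(a,\cdot)=R_G(s,\cdot)$ on $(a,\infty)$, so $Y_a=a\vee Y_s$. If $a=X_s(t)$, then $R_G(a,\cdot)=R_G(0,\cdot)$ on $(a,\infty)$, so $Y_a=a\vee Y_0$. Lemma 3.3 and then (3.3) give
$$\int\Delta\,d(O_s+N_s)\le m\Delta(s)+\bar\mu(s)\Delta(0)+m\Big(\int d_s\,dO_s+\int d_0\,dN_s\Big)\le2m\Delta(s)+\bar\mu(s)\Delta(0).$$
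Since $\lambda\int\bar\mu\,d\nu=\mathbb E[W]$, (3.6) yields $\int\Delta\,d\tau_\pi\le4(1-\rho)^{-2}\int\Delta\,d\nu$. Now apply Lemma 3.4. ∎

## 4 Bounding empirical Gittins's response time by near-ties

For $0<\eta<1/8$, define
$$w(u)=\sqrt{\frac{\log(e/u)}{u}},\qquad\kappa(t)=\min\{\eta\,w(\bar F(t-)),\ 1/8\}.$$
The function $\kappa$ is nondecreasing, left-continuous, and at least $\eta$. It represents the relative estimation error that we tolerate at age $t$. By Cauchy–Schwarz, $\int_0^uw\le4u\,w(u)$.

**Definition 4.1.** Let
$$\omega_s(\eta)=\sup_Y\inf_{Y^*}\Big[\iint_{E\triangle E^*}\kappa(t)\,F(dt)\mu(dx)-\Delta_s(Y)\Big]\ge0.$$
Here $Y$ ranges over ordered schedules and $Y^*$ over optimal ordered schedules, with regions $E$ and $E^*$. The *modulus* of $F$ is
$$\omega(\eta)=\omega_0(\eta)+\int_0^\infty\omega_s(\eta)\,ds.$$
To avoid a measurability question, the integral means the supremum over measurable minorants.

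The modulus is small when schedules that are far from every optimum have substantial excess.

**Theorem 4.2.** *There is a universal $C_0$ such that if $n\eta^2\ge C_0\log(2/\delta)$, then with probability at least $1-\delta$,*
$$\operatorname{Gap}(\gamma(G))\le\frac{C}{(1-\rho)^4}\Big(\omega(\eta)+\frac{\log^2(n\eta^2/\delta)}{n\eta}+\eta^2\log^3n\Big).$$

The proof has four steps.

1. Use optimality under $G$ to bound the excess by the estimation error on the set where two schedules disagree.
2. Bound that error at ages where $G$ is accurate.
3. Bound the contribution of the remaining ages.
4. Integrate over the old job's age.

Define $u_0\in(0,1)$ by $\eta w(u_0)=1/8$, and let $\ell=Q(u_0)$. Then $1/n\le u_0\le C\eta^2\log n$. Put
$$L=\log(n\eta^2/\delta),\qquad\xi(u)=C\min\{L/(n\eta),\ \eta u^{1/4}\}.$$
We need two lemmas, both proved in Appendix A.

**Lemma 4.3.** *With probability at least $1-\delta$, we have $\bar G(\ell)\le2u_0$, and the following hold for all $a<\ell$.*

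*(a) $|\bar G(a)-\bar F(a)|\le\frac1{24}\eta\,w(\bar F(a))\,\bar F(a)$.*

*(b) $|G(I)-F(I)|\le\frac1{24}\eta F(I)+\xi(\bar F(a))$ for every interval $I\subseteq(a,\infty)$.*

*(c) $\max\{r_F(a),r_G(a)\}\le C\bar F(a)^{-1/\alpha}$.*

**Lemma 4.4.** *For every $H$, every finite $r$, and every nonincreasing $f:(0,1]\to[0,\infty)$,*
$$\int_{\{r_H\le r\}}\bar H(a)f(\bar H(a))\,da\le2r\int_0^1f.$$
*In particular, taking $f(u)=\min\{n,1/u\}$ gives $\mathrm{Leb}\{r_G\le r\}\le2r\log(en)$.*

*Proof of Theorem 4.2.* Work on the event of Lemma 4.3. For $x\le\ell$, both $R_F(0,x)$ and $R_G(0,x)$ are at most $\bar R(x)=C\bar F(x-)^{-1/\alpha}$. Because $\alpha>2$,
$$\int\bar R\,d\mu<\infty\qquad\text{and}\qquad\int\bar R^2\,dF<\infty. \tag{4.1}$$

Fix $s$ with $\bar F(s)>0$, since the excess is zero otherwise. Let $Y_s$ be the schedule (3.4), and let $Y(x)=Y_s(x)\vee x$. Up to the largest sample, which is at least $\ell$, both agree with the Gittins schedule of $G$ from Lemma 3.2. So $Y$ is ordered and minimizes $c_s^G$.

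Let $Y^*$ be any $F$-optimal ordered schedule. Set
$$\Omega^+=E\setminus E^*,\qquad\Omega^-=E^*\setminus E,\qquad\Delta=\Delta_s(Y)=k_F(\Omega^+)-k_F(\Omega^-),$$
$$D=\iint_{\Omega^+\cup\Omega^-}\kappa(t)\,F(dt)\mu(dx).$$

Consider slices at a fixed $x\le\ell$. If the slice of $\Omega^-$ is nonempty, then $Y(x)>s$, so $r_G(s)\le\bar R(x)$. If the slice of $\Omega^+$ is nonempty, then $Y^*(x)>s$. Since $g_s(Y^*)=0$, this forces $r_F(s)\le\bar R(x)$ for $\mu$-almost every such $x$. We therefore define
$$a_H(s)=\mu\{x\le\ell:r_H(s)\le\bar R(x)\}.$$

**Step 1: optimality under $G$.** By (3.1), for any schedule with value at least $\ell$ at $\ell$, the ages $x>\ell$ contribute at most
$$Z_1=(\bar F(s)\wedge u_0)\,\bar\mu(\ell)+u_0\bar\mu(s)$$
to its cost. In particular, $\Delta_s(Y_s)\le\Delta+Z_1$.

Let $B=\{t\le\ell\}$ and $B'=\{x\le\ell<t\}$. Both $\Omega^+$ and $\Omega^-$ lie in $\{x<t\}$. Apply (3.2) for $G$, comparing $E$ with $E^*\cup\{t>\ell\}$ and with $E^*\cap\{x\le\ell\}$. This gives
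$$k_G(\Omega^+\cap B)\le0\le k_G(\Omega^-\cap(B\cup B')).$$
Hence
$$\begin{aligned}\Delta\le{}&\sum_\pm|(k_F-k_G)(\Omega^\pm\cap B)|+Z_1\\&+(F\otimes\mu)(\Omega^+\cap B')+(G\otimes\mu_G)(\Omega^-\cap B')+(\mu\otimes F)(\Omega^-\cap B').\end{aligned} \tag{4.2}$$

**Step 2: ages up to $\ell$.** On $(0,\ell]$, Lemma 4.3(a) gives $|\mu_G-\mu|\le\kappa\mu/24$ and $\mu_G\le2\mu$. Write
$$G\otimes\mu_G-F\otimes\mu=(G-F)\otimes\mu_G+F\otimes(\mu_G-\mu),$$
and expand the other half of $k_G-k_F$ in the same way. All slices of $\Omega^\pm\cap B$ are intervals, so Lemma 4.3(b) applies to them. Using $\eta\le\kappa(x)\le\kappa(t)$, the sum in (4.2) is at most
$$\frac18D+\frac18\iint_{\Omega^+\cup\Omega^-}\kappa(t)\,\mu(dt)F(dx)+Z_2, \tag{4.3}$$
where
$$Z_2=4\xi(1)\bar\mu(s)+2\xi(\bar F(s))\,(a_F(s)+a_G(s))\,\mathbb 1\{s<\ell\}.$$

For every $a$, (3.2) for $F$ gives $k_F(\Omega^+\cap\{t>a\})\ge0$ and $k_F(\Omega^-\cap\{t\le a\})\le0$. It follows that
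$$k_F\big((\Omega^+\cup\Omega^-)\cap\{t>a\}\big)\ge k_F(\Omega^-)\ge-\Delta.$$
The superlevel sets of $\kappa$ have the form $\{t>a\}$. Integrating over them bounds the double integral in (4.3) by $D+\Delta/8$. So (4.3) is at most $D/4+\Delta/64+Z_2$.

**Step 3: ages beyond $\ell$.** The first two terms on the second line of (4.2) sum to at most
$$Z_3=(\bar F(s)\wedge u_0)\,a_F(s)+4u_0\,a_G(s).$$
If $(t,x)\in\Omega^-\cap B'$, then $r_G\le\bar R(x)$ throughout $[s,t)$. So the third term is at most
$$Z_4=u_0\int_{(0,\ell]}\mathbb 1\{r_G(s)\le\bar R(x)\}\ \mathrm{Leb}\{r_G\le\bar R(x)\}\,F(dx).$$

Let $Z(s)=Z_1+Z_2+Z_3+Z_4$, which does not depend on $Y^*$. We have shown $\Delta\le D/4+\Delta/64+Z(s)$, and therefore $\Delta/2\le(D-\Delta)/4+Z(s)$. Taking the infimum over $Y^*$,
$$\Delta_s(Y_s)\le\tfrac12\omega_s(\eta)+3Z(s). \tag{4.4}$$

**Step 4: integration over $s$.** We use Tonelli's theorem, Lemma 4.4, and (4.1).

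- Both $\bar\mu(\ell)$ and $\int(\bar F\wedge u_0)\,ds$ are at most $Cu_0^{1-1/\alpha}$. So $\int Z_1\,ds\le Cu_0$.
- Take $f(u)=\xi(u)/u$, and note that $\xi(\bar F(s))\le2\xi(\bar G(s))$ for $s<\ell$. This gives $\int Z_2\,ds\le C\xi(1)+C\int_0^1f\le CL^2/(n\eta)$.
- Take $f(u)=\min\{1,u_0/u\}$ for the first term of $Z_3$, and use the bound on $\mathrm{Leb}\{r_G\le r\}$ for the second. This gives $\int Z_3\,ds\le Cu_0\log n$.
- Using the bound on $\mathrm{Leb}\{r_G\le r\}$ twice gives $\int Z_4\,ds\le Cu_0\log^2n$.

The same four bounds hold for the values at $s=0$, using $a_H(0)\le m$. Substitute (4.4) into Theorem 3.1, and recall that $\lambda<1/m$ and $\mathbb E[W]\le C/(1-\rho)$. ∎

## 5 Asymptotic analysis of the modulus

The upper bounds in Theorem 1.1 follow from three estimates.

**Proposition 5.1.** *As $\eta\to0$:*

*(a) Every $F\in\mathcal F_\alpha$ has $\omega(\eta)=o(\eta)$.*

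*(b) For almost every $\theta>0$, the modulus of $F_\theta$ is $O(\eta^2\log^5(1/\eta))$.*

*(c) Every hazard-regular $F$ has $\omega(\eta)=O(\eta^2\log^2(1/\eta))$.*

*Proof of the upper bounds in Theorem 1.1.* For (a), fix $\delta$ and take $\eta=K/\sqrt n$ in Theorem 4.2. After multiplication by $\sqrt n$, the bound converges to $C(1-\rho)^{-4}\log^2(K^2/\delta)/K$. This tends to zero as $K\to\infty$.

For (b) and (c), take
$$\eta=n^{-1/3}\log^{2/3}(n/\delta)\,\log^{-5/3}n.$$
The condition $n\eta^2\ge C_0\log(2/\delta)$ holds once $n$ exceeds a universal constant. Each of the three terms in Theorem 4.2 is then $O(n^{-2/3}\log^3(n/\delta))$. If $n$ is smaller, or if $\eta\ge1/8$, then (1.2) follows from (2.1). ∎

We prove parts (a) and (b) of the proposition next. Part (c) is a direct computation, given in Appendix B.

### 5.1 Every distribution

*Proof of Proposition 5.1(a).* Let $\mathcal D(Y,Y^*)=\iint_{E\triangle E^*}w(\bar F(t-))\,F(dt)\mu(dx)$. This is at most $m\int_0^{\bar F(s)}w$, and so is $\omega_s(\eta)/\eta$. That bound is integrable in $s$ because $\alpha>2$. By dominated convergence, applied to measurable minorants, it suffices to show $\omega_s(\eta)=o(\eta)$ for each $s$.

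Suppose not. Then there are $c>0$, $\eta_j\to0$, and ordered schedules $Y_j$ with
$$\eta_j\mathcal D(Y_j,Y^*)-\Delta_s(Y_j)>c\eta_j\quad\text{for every optimal ordered }Y^*.$$
Thus $\Delta_s(Y_j)\to0$, while $\mathcal D(Y_j,Y^*)>c$ for every such $Y^*$. By Helly's selection theorem, we may assume that $Y_j$ converges pointwise to an ordered schedule $Y$.

Write the cost as
$$c_s^F(Y_j)=\int\bar F(Y_j(x))\,\mu(dx)+\int\mu(s,Y_j(x)]\,F(dx).$$
The second integral converges to its value at $Y$. Since $\bar F$ is lower semicontinuous, $\liminf_j\bar F(Y_j)\ge\bar F(Y)$ pointwise. By Fatou's lemma, $Y$ is optimal, and so the first integral converges to its value at $Y$ as well.

The last two facts imply $\int|\bar F(Y_j)-\bar F(Y)|\,d\mu\to0$. That is, $(F\otimes\mu)(E_j\triangle E)\to0$. The weight in $\mathcal D$ is integrable, so $\mathcal D(Y_j,Y)\to0$, a contradiction. ∎

### 5.2 Almost every distribution

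The perturbation (1.1) changes $k_F$ by a measure with a density against $F\otimes F$. We first express the modulus in terms of that product measure.

**Lemma 5.2.** *Let $F$ be continuous, let $E^*$ be its Gittins region, and let $Y$ be ordered. Then*
$$\iint_{E\triangle E^*}\kappa(t)\,F(dt)\mu(dx)\le\frac12\Delta_s(Y)+4\iint_{E\triangle E^*}\kappa(t)R(0,x)\,F(dt)F(dx).$$

*Proof.* The slice of $E^*\setminus E$ at a fixed $t$ is an upper interval intersected with $\{R(0,\cdot)<R(s,t)\}$. Lemma 2.3(b) therefore bounds this part.

The slice of $\Omega^+=E\setminus E^*$ at a fixed $x$ is $(Y(x),Y^*(x)]$. The $F$-average of $\kappa$ over this slice is at most its average over $(Y(x),\infty)$, which is at most $4\kappa(Y(x))$.

For every upper interval $U$, (3.2) gives $k_F(\Omega^+\cap\{x\notin U\})\ge0$. Hence $k_F(\Omega^+\cap\{x\in U\})\le\Delta_s(Y)$. Integrating over the superlevel sets of $\kappa(Y(\cdot))\le1/8$,
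$$\iint_{\Omega^+}\kappa(t)\,F(dt)\mu(dx)\le\frac12\Delta_s(Y)+4\iint_{\Omega^+}\kappa(Y(x))\,\mu(dt)F(dx).$$
Finally, Lemma 2.3(b) gives $\mu(Y(x),Y^*(x)]\le R(0,x)\,F(Y(x),Y^*(x)]$, and $\kappa(Y(x))\le\kappa(t)$ on $\Omega^+$. ∎

*Proof of Proposition 5.1(b).* Every $F_{\theta}$ with $\theta>0$ is continuous. Restarting the ray from such a point, we may assume that $F$ is continuous and consider $\theta\in[0,\Theta]$ for a fixed $\Theta$.

**Common coordinates.** The increasing homeomorphism $\phi_\theta(a)=a+\theta z(\bar F(a))$ maps $F$ to $F_\theta$. Pull all ages back through it. Then $F_\theta$ becomes $F$, the function $\kappa$ no longer depends on $\theta$, and $\mu_{F_\theta}$ becomes
$$\mu(da)+\theta\chi(\bar F(a))\,F(da),\qquad\text{where }\chi(u)=-uz'(u).$$

Write $u=\bar F(t)$ and $v=\bar F(x)$. Let $q(u)=u^{-1/\alpha}$, or $q=1$ when $z(u)=1-u$. Uniformly in $\theta$, and for $F$-almost all $t$ and $x$,
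$$1+\phi_\Theta(t)\le Cq(u),\qquad R_{F_\theta}(0,\phi_\theta(x))\le Cq(v).$$
The rank bound is the deterministic half of Lemma 4.3(c), whose proof applies at every age. It is immediate in the bounded case. Also, for $u<v$,
$$|\chi(u)-\chi(v)|\ge c\,(v-u)\,q(u)q(v)^2. \tag{5.1}$$
This is trivial when $\chi(u)=u$. In the other case it follows from $1-(u/v)^{1/\alpha}\ge(v-u)/(\alpha v)$ and $1/v\ge q(v)^2$.

Let $\sigma=|\chi(u)-\chi(v)|\,F(dt)F(dx)$ on $\{x<t\}$. On that set, the signed measure in (3.1) is $k_\theta=k_0-\theta\sigma$. When $z(u)=1-u$ the sign is reversed, and the next two steps apply with $\theta$ replaced by $\Theta-\theta$.

**Each decision flips at most once.** Fix $s$, and let $E_\theta$ be the Gittins region for $\theta$. We use the standard monotone comparative statics argument [20]. For $\theta<\theta'$, (3.2) gives
$$k_\theta(E_\theta\setminus E_{\theta'})\le0\le k_{\theta'}(E_\theta\setminus E_{\theta'}),$$
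so $\sigma(E_\theta\setminus E_{\theta'})=0$. Define
$$M(t,x)=\Theta\wedge\inf\{\theta\in\mathbb Q\cap[0,\Theta]:(t,x)\in E_\theta\}.$$
This is jointly measurable in $(s,t,x)$. For each $\theta$, up to $\sigma$-null sets, $M\le\theta$ on $E_\theta$ and $M\ge\theta$ off it.

**A wrong decision costs its distance from the flip.** We claim that every ordered region $E$ satisfies
$$k_\theta(E)-k_\theta(E_\theta)\ge\int_{E\triangle E_\theta}|M-\theta|\,d\sigma. \tag{5.2}$$

Take a grid $\theta=\theta_0<\dots<\theta_N=\Theta$ of mesh $\varepsilon$. Let $U_j=E_{\theta_0}\cup\dots\cup E_{\theta_j}$, and let $U_{N+1}$ be the whole domain. By induction, $U_j$ is optimal for $\theta_j$, because
$$k_{\theta_{j+1}}(U_j\setminus E_{\theta_{j+1}})\le k_{\theta_j}(U_j\setminus E_{\theta_{j+1}})\le0.$$

The layers $\Lambda_j=(E\cap U_{j+1})\setminus U_j$ partition $E\setminus E_\theta$. By (3.2), $k_{\theta_j}(\Lambda_j)\ge0$, so
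$$k_\theta(\Lambda_j)\ge(\theta_j-\theta)\,\sigma(\Lambda_j)\ge\int_{\Lambda_j}(|M-\theta|-\varepsilon)\,d\sigma.$$
Sum over $j$ and let $\varepsilon\to0$. The same argument, with a decreasing grid and intersections, bounds $-k_\theta(E_\theta\setminus E)$. This proves (5.2).

**Averaging over $\theta$.** Let $\zeta=C\kappa(t)q(v)$. By Lemma 5.2 and (5.2), the quantity $\omega_{\phi_\theta(s)}(\eta)$ for $F_\theta$ is at most
$$b(s,\theta)=\iint_{t>s\vee x}\Big(\zeta-\tfrac12|M-\theta|\,|\chi(u)-\chi(v)|\Big)^+F(dt)F(dx).$$
Since $d\phi_\theta\le d\phi_\Theta$, the modulus of $F_\theta$ is at most
$$\bar\omega_\theta(\eta)=b(0,\theta)+\int b(s,\theta)\,d\phi_\Theta(s).$$

Whatever the value of $M$, the integrand of $b$ has $\theta$-integral at most $\min\{\Theta\zeta,\ 2\zeta^2/|\chi(u)-\chi(v)|\}$. The starting ages $s<t$ carry total weight $1+\phi_\Theta(t)$. Viewing $\kappa$ as a function of $u$, (5.1) gives
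$$\begin{aligned}\int_0^\Theta\bar\omega_\theta(\eta)\,d\theta&\le C\iint_{u<v}\min\Big\{\kappa\,q(u)^2,\ \frac{\kappa^2}{v-u}\Big\}\,dv\,du\\&\le C\int_0^1\kappa^2\log\frac{e}{u\eta}\,du\ \le\ C\eta^2\log^3\frac1\eta.\end{aligned}$$

Hence $\sum_{j\ge4}4^jj^{-5}\bar\omega_\theta(2^{-j})$ has a finite integral over $\theta$, and so it is finite for almost every $\theta$. The modulus is nondecreasing in $\eta$, so the claim follows. ∎

## 6 Lower bounds

Both lower bounds use the first inequality of Theorem 3.1.

### 6.1 The exact exponent for hazard-regular distributions

Where the hazard rate decreases, true Gittins keeps two jobs' ages level. We show that empirical Gittins instead serves jobs in blocks of length about $n^{-1/3}$. This is the classical scale of monotone hazard rate estimation [13].

*Proof of the lower bound in Theorem 1.1(c).* By Appendix B, there is an interval $[a_1,a_2]$ with $a_1>0$ on which $h'\le-c$ and $J(s,t)=h(t)$ for all $s\le a_1$. Choose $\Theta(1/p)$ disjoint windows in it, each of $F$-mass $p=n^{-1/3}$.

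For a window $(a,b]$, let $[a',b']$ be its middle half by mass. Call the window *merged* if $\bar G(b)>0$ and
$$\frac{G(a,y]}{\mu_G(a,y]}<\frac{G(y,b]}{\mu_G(y,b]}\qquad\text{for all }y\in[a',b']. \tag{6.1}$$

**Each window is merged with probability at least $c$.** Let $N$ be the number of samples in the window. With probability tending to one, $N\in[p^{-2}/2,\,2p^{-2}]$ and $\|\bar G-\bar F\|_\infty\le p$. The latter implies $\bar G(b)>0$ and $\mu_G=(1+O(p))F/h(a)$ on the window.

Conditionally on $N$,
$$\frac{G(a,y]}{G(a,b]}=v+N^{-1/2}\,\mathbb B_N(v),\qquad v=\frac{F(a,y]}{p},$$
where $\mathbb B_N$ is a uniform empirical process. So (6.1) holds if also $\mathbb B_N<-K$ on $[1/4,3/4]$, for a large enough constant $K$. A Brownian bridge does this with positive probability, and Donsker's theorem gives the claim.

**Each merged window costs $cp^3$.** Let $s\le a_1$ and $x\in[a',b']$. By (3.4), $y=Y_s(x)\ge x$. Suppose that $y\le b'$, and set $r=R_G(0,x)$. Then $\{R_G(0,\cdot)>r\}=(y,\infty)$, so Lemma 2.3 gives
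$$G(a,y]\ge\mu_G(a,y]/r\qquad\text{and}\qquad G(y,b]\le\mu_G(y,b]/r.$$
This contradicts (6.1).

So the triangle $a'\le x<t\le b'$ lies outside the region of $Y_s$. It contributes $\iint(h(x)-h(t))\,\mu(dt)\mu(dx)\ge cp^3$ to $g_s(Y_s)$.

The fraction of merged windows has mean at least $c$, so it is at least $c/2$ with probability at least $c/2$. On that event, $\Delta_s(Y_s)\ge c'p^2$ for all $s\le a_1$. Theorem 3.1 finishes the proof. ∎

### 6.2 No construction does better

We use Assouad's method [21], with one group of perturbations for each of a sparse sequence of sample sizes.

*Proof of Theorem 1.2.* **The family.** Choose increasing powers of 8, $n_i\ge8^i$, with $\epsilon_{n_i}\le4^{-i}$. Split $[1,2)$ into consecutive groups, where group $i\ge1$ has length $2^{-i}$. Divide the groups into windows $I_j$, each with a length $l_j$, a midpoint $v_j$, and a slope $b_j$:

- For (a), group $i$ is a single window with slope $(8^i/n_i)^{1/2}$, and $\theta=0$.
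- For (b), group $i$ is cut into windows of length $n_i^{-1/3}$ with slope $2$, and $\theta\in(0,1)$.

In both cases, $b_j\le2$ and $n_ib_j^2l_j^3\le4$ for the windows of group $i$.

Given signs $\varsigma_j=\pm1$, define $\psi=2$ on $[0,1)$, $\psi=4$ on $[2,\infty)$, and
$$\psi(v)=2v_j+\varsigma_jb_j(v-v_j)\quad\text{on }I_j.$$
Let $F$ be the law of $\int_0^X\psi$, where $X$ is standard exponential. Then $F_\theta$ arises in the same way from $\psi_\theta(v)=\psi(v)+\theta e^{v/\alpha}/\alpha$. The added term has slope in $[0,1)$ on $[1,2]$.

These distributions lie in $\mathcal F_\alpha$ and have mean below 5, so the queue is stable. At age $\int_0^v\psi_\theta$, the tail is $e^{-v}$ and the reciprocal hazard rate is $\psi_\theta(v)$.

**The signs are hard to learn.** The age interval corresponding to $I_j$ does not depend on the signs. Flipping $\varsigma_j$ changes the distribution only on that interval, which has mass at most $l_j$. At a given age there, the flip changes $v$ by $O(b_jl_j^2)$ and the log density by $O(b_jl_j)$.

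The squared Hellinger distance is therefore $O(b_j^2l_j^3)=O(1/n_i)$. So under independent uniform signs, every guess of $\varsigma_j$ from $n_i$ samples is wrong with probability at least a fixed $c>0$.

**A good policy must learn them.** Let $f$ be the density and let $s\le1$. The signed measure in (3.1) has the antisymmetric density
$$f(t)f(x)\Big(\frac1{h(x)}-\frac1{h(t)}\Big).$$
Hence any region $E$ has the same signed measure as
$$E'=\{(t,x)\in E:x<t,\ (x,t)\notin E\}.$$

Let $T_j$ be the triangle of pairs $x<t$ in the $j$th age interval. On $\{x<t\}$, the density is nonnegative on the triangles with $\varsigma_j=-1$ and nonpositive elsewhere. Removing those triangles from $\{x<t\}$ leaves a region, up to a null set. On each $T_j$, the density has absolute value at least $cb_j(t-x)$.

Call a point of $T_j$ *wrong* if it lies in $E'$ while $\varsigma_j=-1$, or outside $E'$ while $\varsigma_j=1$. Then
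$$\Delta_s(Y)\ge c\sum_jb_j\iint_{T_j}(t-x)\,\mathbb 1\{(t,x)\text{ is wrong}\}\,dt\,dx.$$

**Conclusion.** For the policy $\pi_{n_i}$, let $Z_i\in[0,1]$ be the wrong fraction of triples $(s,t,x)$. Here $s\le1$, the pair $(t,x)$ lies in a triangle of group $i$, and the weight is $t-x$. Each triple amounts to a guess of one sign. So $\mathbb E[Z_i]\ge c$, and $\mathbb P[Z_i\ge c/2]\ge c/2$.

On that event, Theorem 3.1 gives a gap of at least $c'2^{-3i/2}n_i^{-1/2}$ in case (a), and at least $c'2^{-i}n_i^{-2/3}$ in case (b).

Apply the reverse Fatou lemma over the signs, and in case (b) also over a uniform $\theta$. By Fubini's theorem, some fixed sign sequence has $\limsup_i\mathbb P[Z_i\ge c/2]>0$, in case (b) for a positive-measure set of $\theta$. Since $\epsilon_{n_i}\le4^{-i}=o(2^{-3i/2})$, both claims follow. ∎

## 7 Future work

**Logarithms.** The two bounds in Theorem 1.1(c) differ by a factor of $\log^3n$. We expect that $n^{2/3}$ times the error converges for smooth decreasing hazard rates.

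**Load and infinite variance.** The factor $(1-\rho)^{-4}$ and the need for a second moment in Theorem 3.1 come from bounding (3.5) uniformly in age. Keeping that dependence may give sharp heavy-traffic and infinite-variance rates.

**Smoothing.** Theorem 1.2(b) rules out a better exponent for almost every distribution. Smoothing the samples, as suggested in [15, Section 8.2], could still help when the density is known to be very smooth.

## A Deferred proofs for Section 4

*Proof of Lemma 4.3.* Write the samples as $Q(U_i)$ with $U_i$ independent and uniform. Let $\mathbb U$ be the empirical measure of the $U_i$. An interval $I$ of ages corresponds to an interval of length $F(I)$, and $\bar G(a)=\mathbb U[0,\bar F(a))$.

Fix an interval $K\subseteq[0,1]$ and $\varepsilon\in(0,1]$. With probability at least $1-4e^{-cn|K|\varepsilon^2}$,
$$\big|\mathbb U(K')-|K'|\big|\le\varepsilon|K|\quad\text{for all subintervals }K'\subseteq K. \tag{A.1}$$
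To see this, use a Chernoff bound to control the number of points in $K$ to relative error $\varepsilon/2$. Conditionally on that number, apply the Dvoretzky–Kiefer–Wolfowitz inequality [10] with tolerance $\varepsilon/8$.

Apply (A.1) to $K=[0,2^{-j}]$ with $\varepsilon=\eta w(2^{-j})/48$, for all $j\ge0$ with $2^{-j}\ge u_0/4$. Here $\varepsilon\le1$ because $w(u_0/4)\le4w(u_0)$. The failure probabilities sum to at most $\sum_j4e^{-cn\eta^2(1+j)}\le\delta/2$. Outside the failure event,
$$|\mathbb U[0,u)-u|\le\eta\,u\,w(u)/24\quad\text{for all }u\ge u_0/4. \tag{A.2}$$
This gives (a) and $\bar G(\ell)\le2u_0$.

Next, cut $[0,1]$ into $N=\lfloor n\eta^2/(C_1L)\rfloor$ equal cells, and apply (A.1) to each with $\varepsilon=\eta/24$. If $C_1$ and then $C_0$ are large enough, then $N\ge1$ and the total failure probability is at most $\delta/2$. An interval $K'$ meets at most $N|K'|+2$ cells. So its error is at most $\eta|K'|/24+CL/(n\eta)$.

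For $v\ge u_0$, (A.2) also bounds the error of every subinterval of $[0,v]$ by $C\eta v^{1/4}$. Here we use $uw(u)\le Cu^{1/4}$, and below $u_0$ the trivial bound $2u_0=16\eta u_0w(u_0)$. The two estimates together give (b).

For (c), let $b=A(\bar F(a)/4)^{-1/\alpha}>a$. Then $\bar F(b)\le\bar F(a)/4$, and (A.2) gives $\bar G(b)\le\bar G(a)/2$. Using this $b$ in the definition of rank bounds both ranks by $2b$. ∎

*Proof of Lemma 4.4.* This is the covering proof of the Hardy–Littlewood maximal inequality. Fix $a_0$ and $r'>r$. By the definition of rank and the continuity of $\mu_H$, each $a>a_0$ with $r_H(a)\le r$ lies in an open interval $I\subseteq(a_0,\infty)$ with $\mu_H(I)<r'H(I)$.

Any compact set of such ages has a finite cover by these intervals in which no point is covered more than twice. Therefore
$$\mu_H\{a>a_0:r_H(a)\le r\}\le2r\bar H(a_0).$$
Taking $a_0$ to be a tail quantile of $H$ gives $\mu_H\{r_H\le r,\ \bar H\le u\}\le2ru$ for every $u$. Integrate this over the superlevel sets of $f$. ∎

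## B Computations for hazard-regular distributions

*Proof of Proposition 5.1(c).* **The Gittins schedule.** If $b=0$, let $a^*=0$. Otherwise, the function $h(a)\mu(0,a]-F(0,a]$ is positive at $b$, strictly decreasing afterward, and tends to $-1$. Let $a^*>b$ be its zero, let $h^*=h(a^*)$, and define
$$\beta(a)=\int_0^a(h^*-h)\,d\mu.$$
This function is nonnegative and vanishes at $0$ and $a^*$. Between them it first rises and then falls. Since $h(0+)<h^*$ and $h'(a^*)<0$,
$$\beta(a)\ge c\,a\,(a^*-a)^2\quad\text{on }[0,a^*]. \tag{B.1}$$
It follows that $r_F(0)=1/h^*$ and $r_F\le1/h^*$ on $[0,a^*]$.

In both cases, $r_F=1/h$ beyond $a^*$. Hence $J(0,x)=h(x\vee a^*)$, and $J(s,t)=h(t)$ for $t>s\vee a^*$. The Gittins schedule is $Y^*(x)=s\vee x\vee a^*$, a structure known from [1].

Let $Y$ be ordered, and define $\Omega^\pm$ as in Section 4. We bound their contributions to $\omega$ separately.

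**The set $\Omega^+$.** This set is $\{Y(x)<t\le a^*\}$, which is empty unless $s<a^*$. The density of $k_F$ against $\mu\otimes\mu$ is $(h(t)-h^*)+(h^*-h(x))$. Integrate the first summand in $t$ and the second in $x$. Since $\beta\ge0$,
$$k_F(\Omega^+)\ge\int_{\{Y<a^*\}}\beta(Y(x))\,\mu(dx).$$
Also, $\int_{Y(x)}^{a^*}\kappa\,dF\le C\eta\,(a^*-Y(x))$. By (B.1) and $Y(x)\ge x$, the contribution to $\omega_s$ is at most
$$\int_0^{a^*}\sup_{0\le y\le a^*}(C\eta y-cxy^2)\,dx\le C\int_0^{a^*}\min\{\eta,\eta^2/x\}\,dx\le C\eta^2\log(1/\eta).$$

**The set $\Omega^-$.** Write $x'=x\vee a^*$. Definition 2.1 gives $-h'(a)/h(a)\ge c/(1+a)$ on $(a^*,\infty)$. By Lemma 3.2,
$$-k_F(\Omega^-)=\Delta_s(Y\vee Y^*)\ge\iint_{\Omega^-}\Big(\frac{h(x')}{h(t)}-1\Big)F(dt)\mu(dx)\ge c\iint_{\Omega^-}\log\frac{1+t}{1+x'}\,F(dt)\mu(dx).$$
The starting ages $s<t$ have total weight $1+t$. So the contribution to $\omega$ is at most
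$$\iint_{x'<t}(1+t)\,\kappa(t)\,\mathbb 1\Big\{c\log\frac{1+t}{1+x'}<\kappa(t)\Big\}\,F(dt)\mu(dx).$$

For $x<a^*$, the indicator confines $t$ to a bounded set, where $\kappa\le C\eta$. It then forces $t-a^*\le C\eta$. This part is $O(\eta^2)$.

For $x\ge a^*$, the indicator confines $x$ to an interval of length at most $C\kappa(t)(1+t)$, on which $\bar F(x)\le C(1+t)^{-\alpha}$. Since $\alpha>2$, this part is at most
$$C\int\kappa^2\,dF\le C\eta^2\log^2(1/\eta).\qquad∎$$
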